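# Apprenticeship Learning via Short Lists of Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice watches an expert act in a known Markov decision process, and must match the expert on an unknown reward that is linear in $k$ features. Doing so to within $\epsilon$, with high probability, takes on the order of $1/\epsilon^2$ demonstrations. The original algorithm for this problem, however, ends by handing a *list* of policies to a designer, who picks one. We determine what this last step is worth. If the list must serve all rewards at once and has at most $k$ policies, order $1/\epsilon^2$ demonstrations remain necessary. With $k+1$ policies, order $1/\epsilon$ suffice, for every process and every expert, however noisy or suboptimal. The dependence on the horizon also falls from quadratic to linear, and an inconsistent expert is strictly outperformed. Up to logarithms, the sample complexity with $k+1$ policies is $k^{3/2}/\epsilon$, and we determine it for every longer list as well.

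## 1. Introduction

A person can convey a task to a machine by demonstrating it, or by saying something about the reward. Apprenticeship learning relies on demonstrations because rewards are hard to state. Yet some statements about the reward are easy to make. A driver who cannot put numbers on the trade-off between speed and safety can still ride with a few controllers and say which one was best.

The algorithm of Abbeel and Ng (2004) contains exactly this step. For a reward linear in $k$ features, it returns a set of policies, one of which is nearly as good as the expert whatever the reward may be. A footnote observes that, by Carathéodory's theorem, the designer need inspect only $k+1$ of them. In both their gridworld and their driving experiments, the policy reported is chosen from the returned set. Their sample bound, of order $k\log k/\epsilon^2$, gives this choice no credit, since it holds equally for a single mixture of the policies.

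For a single policy, the rate $1/\epsilon^2$ cannot be improved. If the expert chooses between two lanes by tossing a biased coin, and we do not know which lane is better, then we must estimate the bias to within $\epsilon$. Syed and Schapire (2007) reduced the dependence on $k$ for $\ell_1$-bounded weights. Faster rates in $\epsilon$ have required a stronger assumption or a different conclusion. They are known for deterministic experts (Rajaraman et al., 2020, 2021; Foster et al., 2024) and for optimal demonstrators (Joshi et al., 2025). They are also known on average over the demonstrations in tabular problems (Rajaraman et al., 2020), and for regularized objectives (Schlaginhaufen & Kamgarpour, 2026; Zhou et al., 2026).

The closest work is that of Joshi et al. (2025) and Chakraborty and Ma (2026), who study the statistical benefit of returning several responses in a contextual bandit with a finite reward class. There the best response is selected afresh in every context. Our designer chooses once, before deployment. Lists that serve all rewards without any demonstrations are studied in multi-objective planning (Roijers et al., 2013), but their length can be exponential in $k$.

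We show that this single choice changes the rate, and that the change occurs exactly at Carathéodory's number. For small $\epsilon$ and constant confidence, the number of demonstrations needed for a list of $L$ policies is as follows.

| List length | Demonstrations |
|---|---|
| $L\le k$ | order $1/\epsilon^2$, and $\Theta(k/\epsilon^2)$ if $L\le k/4$ |
| $k+1\le L\le 2^k$ | $k^{3/2}/(\epsilon\sqrt{\ln L})$, up to logarithms of $k/\epsilon$ |
| $L\ge 2^k$ | $\Theta(kL^{-2/(k-1)}/\epsilon)$ |

Once the demonstrations and the learner's coins are fixed, a dialogue in which the designer answers $b$ yes-or-no questions can end in at most $2^b$ policies. Conversely, a choice from a list conveys $\log_2L$ bits. The table therefore gives the exchange rate between demonstrations and reward feedback of any kind.

The proofs rest on one observation: the noise that makes an expert hard to estimate also leaves room to do better than the expert. If the coin has bias $p\le 1/2$, then $m$ tosses estimate it to within about $\sqrt{p/m}$, while the bias can be moved by $p$ in either direction. Either the room exceeds the error, or both are $O(1/m)$. We prove a version of this comparison for every MDP, with no loss in the horizon.

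## 2. Preliminaries

We are given a finite MDP without a reward, or MDP\R. It has states $S$, actions $A$, transition probabilities $P_{sa}$, discount $\gamma$ and initial distribution $D$. We are also given $k\ge2$ linearly independent features $\phi:S\to[0,1]^k$. A vector $w\in\mathbb R^k$ defines the reward $w\cdot\phi$, whose size is

$$\|w\|=\max_s|w\cdot\phi(s)|.$$

Thus $\|w\|\le1$ describes all linear rewards bounded by 1. It includes the case $\|w\|_1\le1$ treated by Abbeel and Ng. We write $|\cdot|$ for the Euclidean norm.

Policies may be randomized and may depend on the history, so mixtures of policies are policies. The normalized feature expectations are

$$\mu(\pi)=E[X\mid\pi],\qquad X=(1-\gamma)\textstyle\sum_{t\ge0}\gamma^t\phi(s_t).$$

To obtain bounds for unnormalized values, replace $\epsilon$ by $(1-\gamma)\epsilon$ throughout.

The vectors $\mu(\pi)$ form a polytope $M$, and $h(w)=\max_{\mu\in M}w\cdot\mu$ is the optimal value. Let $F$ be the convex hull of the vectors $\pm\phi(s)$. Then $M\subseteq F$, and the support function of $F$ is $\|w\|$. The policy *nearest* to a point is one whose feature expectations are nearest to it in the norm with unit ball $F$.

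The expert is an arbitrary policy, with feature expectations $\mu_E$. Demonstrations are independent trajectories of the expert, with both states and actions recorded. Like Abbeel and Ng, we treat trajectories as infinite.

A list $\pi_1,\dots,\pi_L$ is **$\epsilon$-adequate** if, for every $w$,

$$\max_j\,w\cdot\mu(\pi_j)\ \ge\ w\cdot\mu_E-\epsilon\|w\|.\tag{1}$$

The expert's **spread** under $w$ is

$$\mathrm{sp}(w)=\max\{w\cdot z:\ \mu_E+z\in M,\ \mu_E-z\in M\}.$$

If the expert's features are those of an even mixture of a good policy and a bad one, the spread is at least half the difference between their values.

Finally, let $V_w$ and $Q_w$ be the normalized optimal value functions:

$$Q_w(s,a)=(1-\gamma)\,w\cdot\phi(s)+\gamma P_{sa}V_w,\qquad V_w(s)=\max_aQ_w(s,a).$$

The *loss* of a trajectory under $w$ is

$$\ell_w=\textstyle\sum_{t\ge0}\gamma^t\big(V_w(s_t)-Q_w(s_t,a_t)\big)\ \ge\ 0.$$

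## 3. Algorithm

The algorithm locates $\mu_E$ and then surrounds it with policies. Both tasks use the set of displacements that are nearly feasible in both directions. For $x\in M$ and $r>0$, let

$$K(x,r)=\{z:\ x+z\in M+rF\ \text{ and }\ x-z\in M+rF\}.$$

Convex geometers know such sets as Macbeath regions (Macbeath, 1952). Write $\sigma(w)=\max_{z\in K(x,r)}w\cdot z$. Linear programming duality gives

$$\sigma(w)=\min_{u-v=w}\big(q(u)+q(v)\big),\qquad q(u)=h(u)-u\cdot x+r\|u\|.\tag{2}$$

For a minimizing pair $u,v$, define the following statistic of a trajectory:

$$Y_w=h(u)-h(v)-(\ell_u-\ell_v).$$

We will see that $Y_w$ is an unbiased estimate of $w\cdot\mu_E$. Its variance is at most $8\|w\|\sigma(w)$ when $\mu_E\in x+K(x,r)$, so it is accurate in just those directions where there is little room to move. Using the dynamics to reduce the variance of expert statistics is an idea found in Rajaraman et al. (2020) and Swamy et al. (2022).

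The algorithm is as follows.

1. Pick any $x\in M$, and set $i=\lceil\log_2(4/\epsilon)\rceil$.
2. Set $r=2^i\epsilon$ and $K=K(x,r)$. Find a basis $b_1,\dots,b_k\in K$ in which every point of $K$ has coordinates in $[-2,2]$. Let $w_1,\dots,w_k$ be the dual basis.
3. From $O(k^2(i+\ln(k/\delta))/r)$ new demonstrations, compute a median-of-means estimate $y_l$ of the mean of each $Y_{w_l}$.
4. Find $x'\in M$ minimizing $\max_l|w_l\cdot x'-y_l|$.
5. If $i>0$, replace $x$ by $x'$, decrease $i$ by one, and return to step 2.
6. Put $z_l=b_l$ for $l\ge1$ and $z_0=-\frac1k\sum_lb_l$. Output the $k+1$ policies nearest to the points $x'+z_l/4$.

The basis in step 2 is an approximate barycentric spanner. Awerbuch and Kleinberg (2008) find one with $O(k^2\log k)$ linear optimizations over $K$. Since $M$ is a linear image of the polytope of state-action occupancies, every optimization above is a linear program of size polynomial in $|S|$, $|A|$ and $k$.

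### 3.1. A more frugal algorithm

At a higher computational cost, the algorithm can be tuned to other list lengths. Fix $\alpha\in(0,1]$ and consider the norm

$$N(w)=\alpha\sigma(w)+r\|w\|.$$

The **net** method replaces $w_1,\dots,w_k$ by a $\frac12$-net of the unit sphere of $N$, which needs at most $5^k$ points. In step 3 it draws $O((k+i+\ln(1/\delta))/(\alpha r))$ demonstrations. In step 6 it uses any points $z_1,\dots,z_L\in K$ that satisfy, for all $w$,

$$\max_j\,w\cdot z_j\ \ge\ \alpha\,\sigma(w).\tag{3}$$

Longer lists permit larger $\alpha$, and so need fewer demonstrations.

## 4. Theoretical results

Throughout, $0<\epsilon<1$, $0<\delta\le1/8$ and $\kappa=k+\ln(1/\delta)$. Implied constants are absolute unless we say otherwise.

**Theorem 1.** *For every MDP\R, every feature map and every expert, the algorithm of Section 3 uses*

$$O\!\left(\frac{k^2\ln(k/\delta)}{\epsilon}\right)$$

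*demonstrations and solves $O(k^2\log k\,\log(2/\epsilon))$ linear programs. With probability at least $1-\delta$, its $k+1$ policies satisfy, for all $w$ simultaneously,*

$$\max_j\,w\cdot\mu(\pi_j)\ \ge\ w\cdot\mu_E+\frac{\mathrm{sp}(w)}{72k}-\epsilon\|w\|.$$

In particular, the designer's choice is strictly better than the expert whenever $\mathrm{sp}(w)>72k\epsilon\|w\|$.

We next ask whether a shorter list would do, and what a longer one buys. Fix $k,\gamma,\epsilon,\delta$. Let $m^*(L)$ be the least number of demonstrations from which some randomized algorithm outputs an $\epsilon$-adequate list of at most $L$ policies with probability at least $1-\delta$. The algorithm must succeed for every MDP\R, feature map and expert.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $\gamma\in[\frac12,1)$ and $\epsilon\le c\min\{1/k,\ L^{-2/(k-1)}\}$.*

*(a) If $L\le k$, then*

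$$\Omega\!\left(\frac{\ln(1/\delta)}{k^2\epsilon^2}\right)\le m^*(L)\le O\!\left(\frac{\kappa}{\epsilon^2}\right).$$

*If $L\le k/4$, then $m^*(L)=\Theta(\kappa/\epsilon^2)$.*

*(b) If $k+1\le L\le2^k$, then*

$$\Omega\!\left(\frac\kappa\epsilon\sqrt{\frac{k}{\ln(2L/k)}}\right)\le m^*(L)\le O\!\left(\frac{k^{3/2}}{\epsilon}\ln^4\frac{k}{\epsilon\delta}\right).$$

*If also $L\ge4k$, then $m^*(L)=O\big(\frac\kappa\epsilon\sqrt{k\ln k/\ln L}\big)$.*

*(c) If $L\ge2^k$, then*

$$m^*(L)=\Theta\!\left(\frac\kappa\epsilon\,L^{-2/(k-1)}\right).$$

One might suspect that the threshold at $k+1$ comes only from asking the list to serve all rewards at once. Let $m_1^*(L)$ be defined like $m^*(L)$, except that (1) need only hold with probability $1-\delta$ for each fixed $w$. Two policies then give the rate $1/\epsilon$, but the threshold reappears in the dependence on $\delta$.

**Theorem 3.** *Let $\gamma\in[\frac12,1)$. Let $\delta$ be sufficiently small in terms of $k$, and $\epsilon$ sufficiently small in terms of $k,L,\delta$. With constants depending only on $k$, for $2\le L\le k$ we have*

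$$\Omega\!\left(\frac{\delta^{-1/(L-1)}}{\epsilon}\right)\le m_1^*(L)\le O\!\left(\frac{\delta^{-1/(L-1)}\ln(1/\delta)}{\epsilon}\right).$$

*For $L\ge k+1$ we have $m_1^*(L)=\Theta\big(L^{-2/(k-1)}\ln(1/\delta)/\epsilon\big)$.*

Appendix A contains the proofs.

## 5. Examples

Two small problems account for all the lower bounds. In both, the car starts at a decision point with probability $p$, and otherwise starts in an absorbing sink. Decision points and the sink have zero features.

### 5.1. Junctions

The decision point is one of $k$ equally likely junctions. At junction $i$ the car either turns, entering an absorbing state with features $e_i$, or continues to the sink. Here $\|w\|=\|w\|_\infty$.

Describe a policy by the vector $v\in[-\frac12,\frac12]^k$ for which it turns at junction $i$ with probability $\frac12+v_i$. Its feature expectations are $\frac{\gamma p}{k}(v+\frac12\mathbf 1)$. The expert has $v=\eta\xi$, where $0<\eta\le\frac14$ and $\xi\in\{-1,1\}^k$ is unknown.

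By the minimax theorem and $\gamma\ge\frac12$, the convex hull of an $\epsilon$-adequate list contains a vector $v$ with

$$\|\eta\xi-v\|_1\le2k\epsilon/p.\tag{4}$$

A list of $k$ policies lies in a hyperplane, and the expert's noise hides which hyperplane is the right one.

### 5.2. Toll roads

Let $d=k-1$. The decision point is a uniformly random pair $(i,\theta)$. Here $i\le d$ names a road, and the toll $\theta$ is the midpoint of one of $J\ge2$ equal cells of $[0,1]$. Paying leads to an absorbing state with features $(e_i,\theta)$, and declining leads to the sink.

The reward is $w=(y,-1)$ with $y\in[0,1]^d$, so $\|w\|\le1$. The expert is optimal, and pays exactly when $\theta\le y_i$.

Averaged over tolls, the expert gains at least $y_i^2/2-1/J$ on road $i$. A policy that takes road $i$ with overall probability $v_i$ pays at least $v_i^2/2$, and so gains at most $y_iv_i-v_i^2/2$. Its value therefore falls short of the expert's by at least

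$$\gamma p\left(\frac{|y-v|^2}{2d}-\frac1J\right).\tag{5}$$

## 6. Discussion and Conclusions

A final choice among $k+1$ policies reduces the number of demonstrations from order $1/\epsilon^2$ to order $1/\epsilon$, with no assumption on the expert. Feedback beyond this point is worth much less. A list of polynomial length saves only logarithmic factors, and eventually each halving of the demonstrations costs about $(k-1)/2$ further bits.

We assumed that the dynamics are known and that the expert's actions are recorded. We also did not count the designer's effort in comparing policies. A choice that misses the best policy by some amount adds that amount to the error.

Three questions remain open.

- For $k/4<L\le k$ we found the dependence on $\epsilon$ and $\delta$, but not the power of $k$.
- Under the narrower constraint $\|w\|_1\le1$, our upper bounds hold unchanged and our lower bounds hold with $k\epsilon$ in place of $\epsilon$. The threshold is therefore the same, but the best power of $k$ may be smaller.
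- The methods that attain $k^{3/2}$ are not computationally efficient. We do not know whether an efficient method can improve on the $k^2$ of Theorem 1.

## A. Proofs of Theorems

The letters $C,c$ denote positive absolute constants, which may change from line to line.

We use the median-of-means bound in the following form (Hsu & Sabato, 2016). If a random vector in a Euclidean space has total variance at most $v$, then $O((1+v/\rho^2)\ln(1/\delta))$ samples estimate its mean to within $\rho$ with probability $1-\delta$.

For a policy $\pi$, write $g_\pi(w)=h(w)-w\cdot\mu(\pi)$. The first claim below is the performance difference identity (Kakade & Langford, 2002). The proof of the second follows the classical energy inequality for potentials.

**Lemma 4.** *Under any policy $\pi$, we have $E\ell_w=g_\pi(w)$ and*

$$E(\ell_u-\ell_v)^2\le4\|u-v\|\,\big(g_\pi(u)+g_\pi(v)\big).$$

*Proof.* Let $\mathcal F_t$ be the history up to and including $a_t$. Substituting the definition of $Q_w$ and telescoping gives

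$$E\Big[\sum_{j\ge t}\gamma^j\big(V_w(s_j)-Q_w(s_j,a_j)\big)\Bigm|\mathcal F_t\Big]=\gamma^tV_w(s_t)-(1-\gamma)E\Big[\sum_{j\ge t}\gamma^jw\cdot\phi(s_j)\Bigm|\mathcal F_t\Big].$$

Taking $t=0$ and averaging proves the first claim.

Let $d_t$ be the $t$-th term of $\ell_u-\ell_v$, and let $\Delta_t=\sum_{j\ge t}d_j$. Since $|V_u-V_v|\le\|u-v\|$, the display gives $|E[\Delta_t\mid\mathcal F_t]|\le2\|u-v\|$. Also

$$\Delta_0^2=\sum_t(\Delta_t^2-\Delta_{t+1}^2)=\sum_t(2d_t\Delta_t-d_t^2)\le2\sum_td_t\Delta_t.$$

All these series converge absolutely and uniformly, and $d_t$ is determined by $\mathcal F_t$. Hence $E\Delta_0^2\le4\|u-v\|\,E\sum_t|d_t|$. Finally, $\sum_t|d_t|\le\ell_u+\ell_v$, because the terms of each loss are nonnegative. □

Call $(x,r)$ **valid** if $x\in M$ and $\mu_E-x\in\frac12K(x,r)$.

**Lemma 5.** *Let $x\in M$ and $K=K(x,r)$.*

*(i) We have $rF\subseteq K$, $\sigma(w)\ge r\|w\|$ and $q(w)\ge r\|w\|$. If $r\ge4$, then $(x,r)$ is valid.*

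*(ii) If $\mu(\pi)\in x+K$, then $g_\pi\le2q$. Under $\pi$, the statistic $Y_w$ has mean $w\cdot\mu(\pi)$ and variance at most $8\|w\|\sigma(w)$.*

*(iii) If $(x,r)$ is valid, $x'\in M$ and $x'-\mu_E\in\frac1{10}K$, then $(x',r/2)$ is valid.*

*(iv) If $(x,r)$ is valid, then $\sigma\ge\frac23\mathrm{sp}$.*

*(v) If $x'\in x+\frac34K$ and $z\in K$, then the policy $\pi$ nearest to $x'+z/4$ satisfies $w\cdot\mu(\pi)\ge w\cdot x'+\frac14w\cdot z-r\|w\|$ for all $w$.*

*Proof.* (i) The first three claims follow from $x\in M$. The last follows from $\mu_E-x\in2F$.

(ii) The point $2x-\mu(\pi)$ lies in $M+rF$, so $u\cdot(x-\mu(\pi))\le q(u)$. Adding $h(u)-u\cdot x\le q(u)$ gives $g_\pi\le2q$. Now apply Lemma 4 and (2).

(iii) Since $x'-x\in\frac35K$, we have $K(x',r)\supseteq\frac25K$. Since $x'\in M$, convexity gives $K(x',r/2)\supseteq\frac12K(x',r)$. Thus $\frac12K(x',r/2)\supseteq\frac1{10}K$, which contains $\mu_E-x'$.

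(iv) Write $\mu_E=x+y/2$ with $y\in K$. If $\mu_E\pm z\in M$, then

$$x\pm\tfrac23z=\tfrac23(\mu_E\pm z)+\tfrac13(x-y)\in M+rF.$$

(v) The point $x'+z/4$ lies in $x+K\subseteq M+rF$. □

**Proof of Theorem 1.** The first pair $(x,r)$ is valid by Lemma 5(i). Suppose the pair in round $i$ is valid. The choice of basis gives $\sigma(w_l)\le2$, and hence $\|w_l\|\le2/r$. By Lemma 5(ii), $Y_{w_l}$ has variance at most $32/r$. So step 3 estimates every $w_l\cdot\mu_E$ to within $1/(48k)$, except with probability $2^{-i-1}\delta$.

Since $\mu_E$ is feasible in step 4, it follows that

$$x'-\mu_E=\textstyle\sum_lc_lb_l,\qquad|c_l|\le1/(24k).\tag{6}$$

This vector lies in $\frac1{24}K$, so the next pair is valid by Lemma 5(iii). Summing over the rounds, the failure probability is at most $\delta$. The number of demonstrations is

$$\sum_{i\ge0}O\!\left(\frac{k^2(i+\ln(k/\delta))}{2^i\epsilon}\right)=O\!\left(\frac{k^2\ln(k/\delta)}{\epsilon}\right).$$

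Each round solves $O(k^2\log k)$ linear programs.

In the last round $r=\epsilon$. Fix $w$ and let $t=\max_{0\le l\le k}w\cdot z_l$. Then $t\ge0$, because the origin is a convex combination of the $z_l$. Moreover,

$$\textstyle\sum_l|w\cdot b_l|=2\sum_l(w\cdot b_l)_++k\,w\cdot z_0\le3kt.$$

This gives $\sigma(w)\le6kt$ and, by (6), $|w\cdot(x'-\mu_E)|\le t/8$. Lemma 5(v) now yields

$$\max_l\,w\cdot\mu(\pi_l)\ge w\cdot\mu_E+t/8-\epsilon\|w\|.$$

By Lemma 5(iv), $t/8\ge\sigma(w)/(48k)\ge\mathrm{sp}(w)/(72k)$. □

Theorem 2 needs three more lemmas. The first analyzes the net method.

**Lemma 6.** *Run the net method down to a final radius $r\le4$. It uses $O(\kappa/(\alpha r))$ demonstrations. With probability $1-\delta$, the final pair $(x,r)$ is valid, and for all $z_1,\dots,z_L\in K$ and all $w$ the output satisfies*

$$\max_j\,w\cdot\mu(\pi_j)\ge w\cdot\mu_E+\tfrac14\max_j\,w\cdot z_j-\tfrac{\alpha}{20}\sigma(w)-2r\|w\|.$$

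*Proof.* Consider a round with a valid pair $(x,r_i)$, where $r_i=2^ir$. If $N(w)=1$, then $4\alpha r_i\|w\|\sigma(w)\le1$, so $Y_w$ has variance at most $2/(\alpha r_i)$. All net points are therefore estimated to within $1/80$, except with probability $2^{-i-1}\delta$.

Step 4 then gives $|w\cdot(x'-\mu_E)|\le1/40$ on the net. The norm of a linear functional is at most twice its largest absolute value on a $\frac12$-net. So, for all $w$,

$$|w\cdot(x'-\mu_E)|\le N(w)/20\le\sigma(w)/10.$$

Lemma 5(iii) continues the induction, and Lemma 5(v) gives the conclusion in the last round. The sample sizes sum as before. □

The next lemma and its proof are essentially Barvinok's (2014).

**Lemma 7.** *Let $1\le j\le k$ and $d=\binom{k+j-1}{j}$. There are at most $4d$ points of $K$ satisfying (3) with $\alpha=\frac16\sqrt{j/(2ek)}$.*

*Proof.* The set $U=\{\pm z^{\otimes j}:z\in K\}$ spans the $d$-dimensional space of symmetric tensors. By John's theorem, in suitable coordinates $U$ lies in the unit ball and $I=\sum c_iu_iu_i^T$ for some unit vectors $u_i\in U$ and weights $c_i>0$.

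Batson et al. (2012) show that any such decomposition can be reweighted so that at most $2d$ weights $c_i'\ge0$ are nonzero and $I\preceq\sum c_i'u_iu_i^T\preceq36I$. Taking traces gives $\sum c_i'\le36d$. Hence, for every $y$, the retained vectors satisfy

$$\max_{u\in U}(y\cdot u)^2\le|y|^2\le36d\max_i(y\cdot u_i)^2.$$

Write $u_i=\pm z_i^{\otimes j}$, and let $y$ be the functional $z^{\otimes j}\mapsto(w\cdot z)^j$. We obtain $\max_i|w\cdot z_i|\ge(6\sqrt d)^{-1/j}\sigma(w)$. Since $d\le(2ek/j)^j$, the points $\pm z_i$ suffice. □

To reach $\alpha\approx k^{-1/2}$ with only $k+1$ points, we will work inside a *zonotope*, meaning a finite sum of segments centered at the origin.

**Lemma 8.** *For every zonotope $Z\subset\mathbb R^k$ there is a random set of at most $k+1$ points of $Z$ with the following property. Its convex hull contains any fixed point of $\alpha Z$ with probability at least $1-\delta$, where $\alpha=c/(\sqrt k\,\ln(k/\delta))$.*

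*Proof.* Passing to the span of $Z$, we may assume that $Z$ has full dimension. By the theorem of Lewis (1978), in suitable coordinates

$$Z=\textstyle\sum_ic_i[-u_i,u_i],\qquad c_i>0,\quad|u_i|=1,\quad\sum_ic_iu_iu_i^T=I.$$

The identity $y=\sum c_i(u_i\cdot y)u_i$ shows that $Z$ contains the unit ball. Since $\sum c_i=k$, Cauchy–Schwarz shows that $Z$ lies in the ball of radius $\sqrt k$.

Let $v_0,\dots,v_k$ be the vertices of a centered regular simplex with $|v_j|=\sqrt k$, under a uniformly random orthogonal transformation. For a fixed unit vector $u$ and $t\ge0$, the standard spherical cap bound gives $P(u\cdot v_j>t)\le e^{-t^2/2}$. Put $\lambda=\sqrt{2\ln(10k^2/\delta)}$.

Fix $j$ and write $u_i\cdot v_j=a_i+a_i'$, where $a_i$ is this number clipped to $[-\lambda,\lambda]$. Then

$$v_j=\textstyle\sum c_ia_iu_i+\sum c_ia_i'u_i.$$

The first sum lies in $\lambda Z$. The squared length of the second is at most $\sum c_i(a_i')^2$, whose expectation is at most $4ke^{-\lambda^2/2}$. So $v_j\in(\lambda+1)Z$, except with probability $4ke^{-\lambda^2/2}$.

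The simplex equals $\{y:v_j\cdot y\ge-1\text{ for all }j\}$. It therefore contains a fixed $y$ with $|y|\le1/\lambda$, except with probability $(k+1)e^{-\lambda^2/2}$.

The failure probabilities total at most $\delta$. Take the points $v_j/(\lambda+1)$, replacing any that lie outside $Z$ by the origin. They have the stated property with $\alpha=1/(\sqrt k\,\lambda(\lambda+1))$. □

**Proof of Theorem 2, upper bounds.**

*One policy.* Apply Hoeffding's inequality to $w\cdot X\in[-1,1]$ on a $\frac12$-net of $\{\|w\|=1\}$. With $O(\kappa/\epsilon^2)$ demonstrations, the empirical mean of $X$ lies in $\mu_E+\frac\epsilon2F$ with probability $1-\delta$. The policy nearest to it is $\epsilon$-adequate.

*At least $4k$ policies.* Let $j\le k$ be the largest integer with $4\binom{k+j-1}{j}\le L$. Lemmas 6 and 7, with $r=\epsilon/2$, give

$$m^*(L)=O\big((\kappa/\epsilon)\sqrt{k/j}\big).$$

Either $j=k$, or $L<4k^{j+1}\le k^{4j}$. This proves the last claim of (b).

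If also $L\ge2^k$, then either $j=k$ or $2^k<4(2ek/(j+1))^{j+1}$. In both cases $j=\Omega(k)$. Theorem 1 covers the cases $k\le3$, in which $2^k<4k$. Thus $m^*(L)=O(\kappa/\epsilon)$ for all $L\ge2^k$.

*Very long lists.* Naszódi et al. (2020) prove the following for an absolute constant $C_0\ge1$. If a convex body $G\subset\mathbb R^k$ has its centroid at the origin and $0<\beta<\frac12$, then some polytope with at most $C_0^k\beta^{-(k-1)/2}$ vertices lies between $(1-\beta)G$ and $G$.

Take $\beta=C_0^4L^{-2/(k-1)}$, so that this count is at most $L$. If $\beta>\frac18$, the preceding paragraph already proves the upper bound in (c).

Otherwise put $r=\epsilon/(8\beta)$. Obtain a valid pair $(x,r)$ from $O(\kappa/r)$ demonstrations, using Lemma 6 with $\alpha=1$, or Lemma 5(i) if $r\ge4$. Let $G=M\cap(x+2K)$, which contains $\mu_E$. Approximate $G$ about its centroid, within its affine hull, and output policies realizing the vertices.

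Fix $w$, and let $\Delta=\max_{y\in G}w\cdot(y-\mu_E)\ge0$. Choose $z\in K$ with $w\cdot z=\sigma(w)$. Some $y\in M$ lies in $x+z+rF$, and this $y$ belongs to $G$ because $rF\subseteq K$. By validity,

$$\Delta\ge\sigma(w)/2-r\|w\|.$$

The width of $G$ in direction $w$ is at most $4\sigma(w)$. So the best vertex exceeds $w\cdot\mu_E$ by at least

$$\Delta-4\beta\sigma(w)\ge(1-8\beta)\Delta-8\beta r\|w\|\ge-\epsilon\|w\|.$$

This proves the upper bound in (c).

*Exactly $k+1$ policies.* Put $r=\epsilon/4$ and $\Lambda=\ln(k/(r\delta))$. Add a clock to the state, and send the process to a featureless sink at a time $H$ with $\gamma^H\le r$. Actions in the sink are ignored. This changes every value by at most $r\|w\|$ and leaves finitely many possible trajectories. It suffices to find a $2r$-adequate list for the truncated process.

Obtain a valid pair $(x,r)$ from Lemma 6, with $\alpha=1$ and failure probability $\delta/3$. We now proceed in four steps.

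*Step 1: removing the noise of the dynamics.* Consider functions of a history ending in a state $s_t$ that have mean zero over $s_t$, given the earlier history. Let $\mathcal C$ be their span, over all $t$. Its elements have mean zero under every policy.

Let $\nu$ be the trajectory law of a policy that gives every possible trajectory positive probability. Let $\Pi_\nu$ be the orthogonal projection of $L_2(\nu)$ onto $\mathcal C^\perp$. If we reveal $s_0,a_0,s_1,\dots$ one at a time, then $\Pi_\nu$ deletes the martingale differences at states. It keeps the mean and the differences at actions.

Burkholder's (1984) inequality for martingale transforms with multipliers in $[-1,1]$ therefore gives, for $1<p<\infty$,

$$\|\Pi_\nu f\|_{L_p(\nu)}\le\max\{p-1,\ 1/(p-1)\}\,\|f\|_{L_p(\nu)}.\tag{7}$$

Put $W_\nu=\Pi_\nu(X-x)$, coordinatewise. Under every policy $\pi$, its mean is $\mu(\pi)-x$.

*Step 2: a least favorable expert.* We adapt the determinant argument of Kiefer and Wolfowitz (1960). Let $\mathcal P$ be the compact convex set of trajectory laws of policies with feature expectations in $x+\frac12K$. It contains the expert's law $\nu_E$. It also contains a law $\nu_0$ of full support, obtained by mixing a little of the uniformly random policy into a policy realizing $x$.

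Fix a positive definite matrix $\Sigma_0$ with $w^T\Sigma_0w\le r\|w\|^2$. Choose $\nu\in\frac12(\nu_0+\mathcal P)$ to maximize the determinant of

$$\Sigma=\Sigma_0+E_\nu[W_\nu W_\nu^T],$$

and write $W=W_\nu$. This choice uses no further demonstrations.

On laws of full support, $W_\nu$ depends smoothly on $\nu$. The coordinates of its derivative lie in $\mathcal C$, and so are orthogonal to those of $W$. Hence the derivative of $\ln\det\Sigma$ toward $\nu'=\frac12(\nu_0+\nu_E)$ is

$$E_{\nu'}[W^T\Sigma^{-1}W]-E_\nu[W^T\Sigma^{-1}W].$$

This is at most zero, and the expectation being subtracted is at most $k$. Consequently

$$E_{\nu_E}[W^T\Sigma^{-1}W]\le2k.\tag{8}$$

*Step 3: a zonotope inside $K$.* For any $u$, the definition of $Q_u$ gives

$$u\cdot X+\ell_u-h(u)=\big(V_u(s_0)-h(u)\big)+\sum_{t\ge1}\gamma^t\big(V_u(s_t)-P_{s_{t-1}a_{t-1}}V_u\big)\in\mathcal C.$$

Therefore $u\cdot W=h(u)-u\cdot x-\Pi_\nu\ell_u$.

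By Lemmas 4 and 5, $E_\nu\ell_u\le2q(u)$ and $E_\nu\ell_u^2\le8q(u)^2/r$. For $p=1+1/\Lambda$, Hölder's inequality gives

$$E_\nu\ell_u^p\le(E_\nu\ell_u)^{2-p}(E_\nu\ell_u^2)^{p-1}\le Cq(u)^p.$$

Together with (7) and $0\le h(u)-u\cdot x\le q(u)$, this yields $E_\nu|u\cdot W|\le C_1\Lambda q(u)$ for an absolute constant $C_1\ge1$. By the triangle inequality and (2),

$$\zeta(w):=\frac{E_\nu|w\cdot W|}{C_1\Lambda}\le\sigma(w).$$

Thus $\zeta$ is the support function of a zonotope $Z\subseteq K$.

Next we bound $\Sigma$ in terms of $\zeta$. Since $|w\cdot(X-x)|\le2\|w\|$, inequality (7) with $p=2\Lambda$ gives $\|w\cdot W\|_{L_p(\nu)}\le2p\|w\|$. Apply the inequality $y^2\le t|y|+t^{2-p}|y|^p$ with $t=2ep\|w\|$. It gives

$$E_\nu(w\cdot W)^2\le t\,E_\nu|w\cdot W|+t^2e^{-2\Lambda}.$$

Since $e^{-\Lambda}\le r$, we conclude that

$$w^T\Sigma w\le C\Lambda^2\|w\|\big(\zeta(w)+r\|w\|\big).\tag{9}$$

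*Step 4: the list.* Let $\alpha=c/(\sqrt k\,\Lambda)$ be small enough for Lemma 8 with failure probability $\delta/3$. Estimate the mean of $x+W$ by median of means, in the Euclidean norm defined by $\Sigma^{-1}$, to squared accuracy $c\alpha r/\Lambda^2$. By (8), doing so with failure probability $\delta/3$ takes

$$O\big(k\Lambda^3/(\alpha r)\big)=O\big(k^{3/2}\Lambda^4/\epsilon\big)$$

new demonstrations. Call the estimate $x'$. For small enough $c$, Cauchy–Schwarz and (9) give, for all $w$,

$$|w\cdot(x'-\mu_E)|\le\tfrac1{10}\sqrt{\alpha r\|w\|\big(\zeta(w)+r\|w\|\big)}\le\tfrac\alpha{20}\zeta(w)+\tfrac r{10}\|w\|.$$

Hence $\mu_E-x'\in\frac\alpha{20}Z+\frac r{10}F$. In particular $x'\in x+\frac34K$, and $\mu_E\in x'+z/4+rF$ for some $z\in\alpha Z$.

Now draw the points $z_j$ of Lemma 8, independently of the data, and output the policies nearest to $x'+z_j/4$. Except with probability $\delta/3$, the convex hull of the $z_j$ contains $z$. Then $\max_jw\cdot z_j\ge w\cdot z$ for every $w$, and Lemma 5(v) shows that the list is $2r$-adequate. □

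**Proof of Theorem 2, lower bounds.** Suppose an algorithm succeeds with $m$ demonstrations.

*Toll roads.* Use Section 5.2, with $y$ uniform on $[0,1]^d$ and

$$p=103\cdot256\,\epsilon L^{2/d},\qquad J\ge p/\epsilon.$$

The assumption on $\epsilon$ ensures $p\le\frac12$. By (5), a policy within $\epsilon$ of the expert has $|y-v|^2\le6d\epsilon/p$. A ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. So a fixed list succeeds on a set of $y$ of volume at most

$$L(103\epsilon/p)^{d/2}=16^{-d}.$$

Condition on the initial states and the algorithm's coins, which are independent of $y$. If $n$ demonstrations begin at decision points, at most $2^n$ lists can be output. The conditional probability of success is then at most $2^n16^{-d}$.

If $mp\le d/2$, then $n\le d$ with probability at least $\frac12$. The algorithm would fail with probability at least $\frac7{16}>\delta$, so $mp>d/2$. Also, $n=0$ with probability at least $e^{-2mp}$, so $\delta\ge\frac12e^{-2mp}$. Together these give $mp\ge c\kappa$, that is,

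$$m\ge c\,\kappa L^{-2/(k-1)}/\epsilon.\tag{10}$$

This proves (c). The argument holds for every $L$, and uses only the guarantee for one fixed reward.

*Junctions.* Use Section 5.1, with $\xi$ uniform. Suppose every fixed list is adequate for at most a fraction $f\le\frac12$ of the sign vectors. Compare the true experiment with one in which the demonstrations come from the policy $v=0$, independently of $\xi$. The list is adequate for $\eta\xi$ with probability at least $1-\delta$ in the first experiment, and at most $f$ in the second.

The Kullback–Leibler divergence between the experiments is at most $4mp\eta^2$ in each direction. Applying the data-processing inequality to their sum gives

$$8mp\eta^2\ge(1-\delta-f)\ln\frac{(1-\delta)(1-f)}{\delta f}\ge c\ln\frac1{\delta f}.\tag{11}$$

It remains to bound $f$ in three cases.

*Case $L\le k$.* There is a vector $w_0$ with $\|w_0\|_\infty=1$ such that $w_0\cdot v$ takes a constant value $b$ on the list. Flipping a sign $\xi_i$ for which $|(w_0)_i|=1$ changes $\eta w_0\cdot\xi$ by $2\eta$. Hence

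$$|\eta\,w_0\cdot\xi-b|\ge\eta\quad\text{for at least half of all }\xi.\tag{12}$$

Take $p=1$ and $\eta=4k\epsilon$. These $\xi$ violate (4), so we may take $f=\frac12$. Then (11) gives the first lower bound in (a).

The other two cases use a counting fact. Define $\operatorname{sign}0=1$. If $\|\eta\xi-v\|_1\le\eta k/64$, then $\xi$ differs from $\operatorname{sign}v$ in at most $k/64$ places. A Hamming ball of this radius has at most $2^{0.117k}$ points. So if such a $v$ can always be found in a set having at most $2^{0.82k}$ sign patterns, we may take $f=2^{-k/16}$.

*Case $L\le k/4$.* We may assume $k\ge16$, since the previous case covers smaller $k$. Take $p=1$ and $\eta=128\epsilon$, so that (4) gives the required distance.

On the affine hull of the list, any $L$ coordinates satisfy a nontrivial affine relation, which rules out one of their sign patterns. By Sauer's lemma, the hull has at most $\sum_{i<L}\binom ki\le2^{0.82k}$ sign patterns. Now (11) gives $m\ge c\kappa/\epsilon^2$.

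*Case $k<L\le2^k$.* Let $t=\lfloor c_0k/\ln(2L/k)\rfloor$ for a small absolute constant $c_0$. If $t<2^{16}$, the claimed bound follows from (10), because $L^{-2/(k-1)}\ge\frac1{16}$. Otherwise take

$$\eta=64/\sqrt t\le\tfrac14,\qquad p=256\epsilon/\eta\le1.$$

Then (4) gives a point $v$ of the convex hull within $\ell_1$ distance $\eta k/128$ of $\eta\xi$.

We now use Maurey's sampling argument. Draw $t$ members of the list independently, according to the weights that represent $v$. The expected $\ell_1$ distance from their average to $v$ is at most $k/(2\sqrt t)=\eta k/128$. So some average of $t$ members is within $\eta k/64$ of $\eta\xi$.

The number of such averages is at most

$$\binom{L+t-1}{t}\le\big(e(1+L/t)\big)^t\le\exp\big(c_0k(2+\log_2(1/c_0))\big).$$

For small $c_0$ this is at most $2^{0.82k}$. Thus (11) gives $m\ge c\kappa/(p\eta^2)\ge c\kappa\sqrt t/\epsilon$, which proves (b). □

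**Proof of Theorem 3.** For $L\ge k+1$, the upper bound follows from Theorems 1 and 2(c), and the lower bound is (10). Let $2\le L\le k$.

*Upper bound.* Put $\tau=(\delta/2)^{1/(L-1)}$. Run the net method with $\alpha=\tau/(4k^3)$, $r=\epsilon/2$ and failure probability $\delta/2$. Take a basis $b_1,\dots,b_k\in K$ as in step 2 of Section 3. Define

$$z_j=\tfrac1k\textstyle\sum_lc_{jl}b_l\quad(j<L),\qquad z_L=-\tfrac1{L-1}\sum_{j<L}z_j,$$

where the $c_{jl}$ are independent and uniform on $[-1,1]$. All these points lie in $K$.

Fix $w\ne0$. Some $l$ has $|w\cdot b_l|\ge\sigma(w)/(2k)$. Conditioning on the other coefficients shows that $|w\cdot z_j|<\tau\sigma(w)/(2k^2)$ has probability at most $\tau$. By independence, this holds for every $j<L$ with probability at most $\delta/2$.

Let $t=\max_{j\le L}w\cdot z_j\ge0$. The definition of $z_L$ gives $|w\cdot z_j|\le2kt$ for each $j<L$. Thus $t\ge\alpha\sigma(w)$, except with probability $\delta/2$. Lemma 6 then gives (1) for this $w$, with the stated number of demonstrations.

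*Lower bound.* Use Section 5.1, and suppose $mp\eta^2\le\frac1{32}$. By Pinsker's inequality, the two experiments compared in (11) are within total variation $\frac14$. By (12), with probability at least $\frac14$ the expert $\eta\xi$ is then at Euclidean distance at least $\eta/\sqrt k$ from the affine hull of the list.

On this event, let $U$ be the linear subspace parallel to that hull, so $\dim U\le L-1$. For each member $v_j$ of the list, write $\eta\xi-v_j=z+y_j$ with $z\perp U$ and $y_j\in U$. The vector $z$ does not depend on $j$. We have $|z|\ge\eta/\sqrt k$ and $|y_j|\le\sqrt k$.

Draw $w$ uniformly from the Euclidean unit ball, independently of everything else. Then $\|w\|\le1$. For some $c_k>0$ depending only on $k$, the following two conditions hold together with probability at least $c_k\eta^{L-1}$:

- $w\cdot z\ge|z|/2$;
- the projection of $w$ onto $U$ has length at most $\eta/(4k)$.

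When they hold, $w\cdot(\eta\xi-v_j)\ge\eta/(4\sqrt k)$ for every $j$. Every policy on the list then falls short of the expert by at least $p\eta/(8k^{3/2})$.

Choose $\eta=(8\delta/c_k)^{1/(L-1)}$ and $p=9k^{3/2}\epsilon/\eta$. The assumptions on $\delta$ and $\epsilon$ ensure $\eta\le\frac14$ and $p\le1$. The failure probability, averaged over $\xi$ and $w$, is at least $2\delta$, which is a contradiction. Therefore

$$m>\frac1{32p\eta^2}=\frac{1}{288\,k^{3/2}\epsilon\eta},$$

which is the stated bound. □
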